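\documentclass[10pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\widetilde{\mathbb{E}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{{\Large \bf Optimal Exit of the Leader in a Scalar Linear-quadratic Stochastic Stackelberg Differential Game}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{center}
\begin{minipage}{5.5in}
\noindent{\bf Abstract.} We study a linear-quadratic stochastic Stackelberg differential game with $N$ followers in which the leader chooses when to exit. The state is scalar, the noise is multiplicative, the controls are open-loop, and there are no mean-field terms. The leader commits to a control, an exit time and a public filtration, so she may use any lottery and give any advance notice. For constant coefficients on an infinite horizon, with enough discounting to make the uncontrolled state square integrable, we prove that it is always optimal to exit at a fixed date (possibly $0$ or $\infty$) or after a fixed delay plus an independent exponential time. The optimal exit time is unique in law unless exiting at once or never is optimal. When the coefficients do not change at the exit, explicit inequalities decide whether the exponential time is needed. On a finite horizon, with continuous coefficients and proportional control gains of the followers, we prove that an optimal plan exists and that the value is given by a Riccati inequality with two obstacles.
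\end{minipage}
\end{center}

\section{Introduction}
In a Stackelberg differential game, a leader (she) commits to a strategy and the followers respond to the whole of it. Their present actions therefore depend on what she has promised for the future, and her problem is to control a forward-backward system. For linear-quadratic (LQ) stochastic games this approach was developed by Yong \cite{Yong}; see also \cite{BCS, Moon}. Recent work treats mean-field terms with random coefficients, both for control problems \cite{WY} and for Stackelberg games \cite{YXW}. In all these papers the players stay until the horizon.

Gou, Huang and Wang \cite{GHW} proposed a scalar LQ mean-field game in which the leader leaves at a random time $\tau$ and the followers play on. As in the theory of default risk \cite{AJ, Pham}, they take $\tau$ as given, assume that it has a bounded intensity, and work in the progressive enlargement of the Brownian filtration by $\tau$. The exit thus comes as a surprise. Their model raises the question of how the leader would exit if the choice were hers.

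\begin{example}\label{ex:intro}
The motivating example of \cite{GHW} is a government that campaigns against two armed groups. It pays for their resources, for their attacks and for its own effort, and it bears a loss when it withdraws. The groups adjust their attacks as soon as they learn anything about the withdrawal. The government could publish a date, tie the withdrawal to events, leave without warning, or hold a series of lotteries and reveal the outcomes gradually. Which policy is best?
\end{example}

This is not a standard stopping problem. The state before $\tau$ depends on the conditional law of $\tau$, so the filtration is itself a decision variable, and randomization can be strictly useful. The closest results that we know are in discrete time. Zhang and Zhou \cite{ZZ} study Stackelberg stopping games. They show that randomization can help the leader and that an optimum may fail to exist, and they characterize her value by dynamic programming. Shen, K\"ubler and Zhou \cite{SKZ} extend the multiplier method of Marcet and Marimon \cite{MM} to compute optimal lotteries under forward-looking constraints. That a random exit can have strategic value is an older idea, found in Schelling \cite{Schelling} and, for currency pegs, in Pastine \cite{Pastine}. We know of no earlier solution of the leader's exit problem in an LQ differential game.

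We study this problem for a scalar state with multiplicative noise. Compared with \cite{GHW}, we omit the mean-field terms, admit any number of followers, and let the leader pay for the followers' total action with a weight $m\ge0$. Our results are as follows.
\begin{enumerate}[(i)]
\item For constant coefficients and a sufficiently discounted infinite horizon, the optimum over all filtrations, stopping times and controls is attained by
\[
\tau=t_0+\mathbf{e}/\lambda,\qquad t_0\in[0,\infty],\quad \lambda\in(0,\infty],
\]
where $\mathbf e$ is a unit exponential variable independent of the noise. Unless $\tau\equiv0$ or $\tau\equiv\infty$ is optimal, every optimal exit time has this law (Theorem \ref{thm:main}). So whenever no fixed date is optimal, the bounded intensity assumed in \cite{GHW} follows from optimality, and the problem posed in the Brownian filtration has no solution (Corollary \ref{cor}).
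\item In the same setting we determine exactly when no fixed date is optimal, under a condition that holds if the coefficients do not change at the exit, or if $m=0$ (Theorem \ref{thm:crit}). This never happens for $m=0$, and it happens on an open set of parameters with $m>0$.
\item On a finite horizon, with continuous coefficients and proportional control gains of the followers, an optimal plan exists. Its cost is the value of a deterministic convex program for a $2\times2$ matrix function (Theorem \ref{thm:finite}).
\end{enumerate}

Several of our tools are classical. The use of a promised costate as a state variable goes back to Kydland and Prescott \cite{KP}, and our dual variable is the multiplier of \cite{MM}. Our lower bounds are dissipation inequalities in the sense of Willems \cite{Willems}, and we construct the best one by Perron's method \cite{Ishii}. The main new step is Lemma \ref{lem:path}, which shows that the optimal path can meet a kink of the dual value function only where exit is optimal.

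Section 2 states the problem. Section 3 solves the followers' game and then the leader's problem. Section 4 lists what remains open.

\section{Problem Formulation}
Fix a horizon $T\in(0,\infty]$, a discount rate $\rho\ge0$ and an initial state $x_0\ne0$. On a given filtered space, $\mathcal V$ denotes the set of progressively measurable real processes $v$ with $\mathbb E\int_0^Te^{-\rho t}v^2dt<\infty$.

\begin{defn}
A plan of the leader consists of a filtered probability space $(\Omega,\mathfrak F,\mathfrak F_t,\mathbb P)$ satisfying the usual conditions, an $\mathfrak F$-Brownian motion $B$, an $\mathfrak F$-stopping time $\tau\le T$, and a control $v_0\in\mathcal V$.
\end{defn}

Given a plan, follower $i\in\{1,\dots,N\}$ chooses $v_i\in\mathcal V$. The state equation is
\[
dX=\Big[aX+\sum_{i=1}^Nb_iv_i+b_0v_0\I_{t<\tau}\Big]dt+cX\,dB_t,\qquad X(0)=x_0,
\]
and the costs are
\begin{align*}
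J_i&=\mathbb E\Big[\int_0^Te^{-\rho t}\big(p_iX^2+q_iv_i^2\big)dt+r_ie^{-\rho T}X^2(T)\Big],\\
J_0&=\mathbb E\Big[\int_0^\tau e^{-\rho t}\Big(p_0X^2+q_0v_0^2+m\Big(\sum_{i=1}^Nb_iv_i\Big)^2\Big)dt+r(\tau)e^{-\rho\tau}X^2(\tau)\Big].
\end{align*}
Terms and conditions evaluated at an infinite time are omitted.

\begin{prob}\label{prob}
For each plan, find the open-loop Nash equilibrium $(v_1,\dots,v_N)\in\mathcal V^N$ of the followers. Then find a plan that minimizes $J_0$ at this equilibrium.
\end{prob}

\begin{assumption}
The coefficients $a,c,b_i,p_i,q_i$ are equal to $a_k,c_k,b_{i,k},p_{i,k},q_{i,k}$, with $k=1$ before $\tau$ and $k=2$ from $\tau$ on. The weights $p_{i,k},q_{i,k},r_i,p_0,q_0,r$ are positive, $m\ge0$, and $b_0,b_{i,k}$ do not vanish. One of the following holds.
\begin{enumerate}
\item[$(F)$] $T<\infty$, all data are deterministic continuous functions of time, and $b_{i,k}^2/q_{i,k}=\beta_{i,k}l_k(t)$ with positive constants $\beta_{i,k}$.
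\item[$(S)$] $T=\infty$, all data are constants, and $\rho>2a_k+c_k^2$ for $k=1,2$. Here we put $l_k=1$ and $\beta_{i,k}=b_{i,k}^2/q_{i,k}$.
\end{enumerate}
\end{assumption}

\begin{remark}
The filtration is common to all players. It may contain any signal about $\tau$ that does not anticipate $B$. The proportionality in $(F)$ contains Assumption $(C)$ of \cite{GHW}. Without mean-field terms, the jump penalty of that paper only changes the weight $r$.
\end{remark}

\section{Main results}
\subsection{Nash equilibrium for followers}
We first remove the noise by a change of scale and of measure. Set
\[
\alpha_k=a_k+\tfrac12(c_k^2-\rho),\qquad \Gamma_t=\exp\Big(\int_0^tc\,dB-\int_0^tc^2dt'+\frac{\rho t}2\Big).
\]
Then $e^{-\rho t}\Gamma_t^2$ is the exponential martingale of $2\int c\,dB$. Let $\widetilde{\mathbb P}$ have this density on each $\mathfrak F_t$, and let $\E$ be its expectation. By It\^o's formula, $x=X/(x_0\Gamma)$ and $\widetilde v_j=v_j/(x_0\Gamma)$ satisfy, in stage $k$,
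\[
\dot x=\alpha_kx+\sum_ib_{i,k}\widetilde v_i+b_0\widetilde v_0\I_{t<\tau}.
\]
Each cost is $x_0^2$ times the undiscounted cost of $(x,\widetilde v)$ under $\E$. When $T=\infty$, expectations under $\E$ are limits of the expressions truncated at finite times. They exist because $\alpha_k<0$.

Let $\varphi$ and $\kappa_i$ be the positive solutions of
\[
\dot\varphi+2\alpha_2\varphi-l_2\varphi^2+\sum_i\beta_{i,2}p_{i,2}=0,\qquad
\dot\kappa_i+(2\alpha_2-l_2\varphi)\kappa_i+p_{i,2}=0.
\]
Under $(F)$ we require $\varphi(T)=\sum_i\beta_{i,2}r_i$ and $\kappa_i(T)=r_i$. Under $(S)$ we take the constant solutions. Put
\[
\alpha=\alpha_1,\quad l=l_1,\quad p=\sum_i\beta_{i,1}p_{i,1},\quad \kappa=\sum_i\beta_{i,1}\kappa_i,\quad s=b_0^2/q_0,\quad u=b_0\widetilde v_0.
\]

\begin{lemma}\label{lem:nash}
For every plan the followers have a unique Nash equilibrium. Before $\tau$ it satisfies $\sum_ib_i\widetilde v_i=-ly$, where $(x,y)$ is the unique square integrable solution on $[0,\tau]$ of
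\begin{gather}
dx=(\alpha x+u-ly)\,dt,\qquad dy=-(\alpha y+px)\,dt+dM,\label{dyn}\\
x(0)=1,\qquad y(\tau)=\kappa(\tau)x(\tau),\label{bc}
\end{gather}
and $M$ is a $\widetilde{\mathbb P}$-martingale, square integrable on bounded intervals. Moreover $J_0=x_0^2J$, where
\[
J=\E\Big[\int_0^\tau f\,dt+r(\tau)x^2(\tau)\Big],\qquad f=p_0x^2+ml^2y^2+u^2/s.
\]
\end{lemma}

\begin{proof}
Each $J_i$ is strictly convex in $v_i$. Hence a profile is an equilibrium if and only if $q_i\widetilde v_i=-b_iy_i$ for all $i$, where $y_i$ is the square integrable solution of
\[
dy_i=-(\alpha_ky_i+p_{i,k}x)\,dt+dM_i,\qquad y_i(T)=r_ix(T).
\]
After $\tau$ we have $\dot x=\alpha_2x-l_2\widehat y$ with $\widehat y=\sum_i\beta_{i,2}y_i$. The pair $(x,\widehat y)$ solves the optimality system of the scalar regulator whose Riccati solution is $\varphi$. Thus $\widehat y=\varphi x$, and then $y_i=\kappa_ix$.

It follows that $y=\sum_i\beta_{i,1}y_i$ satisfies \eqref{dyn}--\eqref{bc}. This is the optimality system for minimizing $\E[\int_0^\tau(px^2+ly^2)dt+\kappa(\tau)x^2(\tau)]$ over $y$, subject to the first equation of \eqref{dyn}. That functional is strictly convex and coercive, so the system has exactly one solution. Conversely, continue this solution after $\tau$ by $\dot x=(\alpha_2-l_2\varphi)x$. The corresponding $y_i$ define an equilibrium.
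\end{proof}

The conditions on $y$ in \eqref{dyn}--\eqref{bc} are equivalent to
\begin{equation}\label{rep}
y(t)=\E[\xi(t)\,|\,\mathfrak F_t],\qquad
\xi(t)=\int_t^\tau e^{\int_t^{t'}\alpha}\,p(t')x(t')\,dt'+e^{\int_t^\tau\alpha}\kappa(\tau)x(\tau),\qquad t\le\tau .
\end{equation}
Write $J^*$ for the infimum of $J$ over all plans. For a function $U(x,y)$, define
\[
\HH[U]=p_0x^2+ml^2y^2+(\alpha x-ly)U_x-\tfrac s4U_x^2-(\alpha y+px)U_y .
\]
This expression is concave in $U$. If $U_t$ is a $C^1$ family of quadratic forms, then along \eqref{dyn}
\begin{equation}\label{ito}
dU_t(x,y)+f\,dt=\Big[\dot U+\HH[U]+\tfrac1s\big(u+\tfrac s2U_x\big)^2\Big]dt+\tfrac12U_{yy}\,d[M]+U_y(t-)\,dM .
\end{equation}

\subsection{Optimal exit on a finite horizon}
In this subsection $(F)$ holds. A \emph{certificate} is a right-continuous, piecewise $C^1$ family $(U_t)_{t\in[0,T]}$ of quadratic forms in $(x,y)$, whose jumps are nonnegative forms, such that
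\[
\dot U+\HH[U]\ge0,\qquad U_{yy}\ge0,\qquad U_t(1,\kappa(t))\le r(t).
\]
The first condition is a Riccati inequality. The first obstacle accounts for signals and the second for exit. Certificates form a convex set.

\begin{thm}\label{thm:finite}
Under $(F)$, Problem \ref{prob} has an optimal plan, and
\[
J^*=\sup\Big\{\inf_{y\in\mathbb R}U_0(1,y):\ U\text{ is a certificate}\Big\}.
\]
\end{thm}

\begin{proof}
Every solution of \eqref{dyn}--\eqref{bc} on any filtered space comes from a plan. Indeed, adjoin an independent Brownian motion $\widetilde B$, set $B=\widetilde B+2\int c\,dt$, and undo the change of measure.

\emph{Step 1: existence.} Take a minimizing sequence, and set $u=y=\xi=0$ after $\tau$. Then $u$ and $y$ are bounded in $L^2(dt\otimes d\widetilde{\mathbb P})$; for $y$ this follows from the minimization in Lemma \ref{lem:nash}. Hence the laws of $Z=(\int_0^\cdot u,\int_0^\cdot y,\tau)$ are tight in $C([0,T];\mathbb R^2)\times[0,T]$. Both $x\in C[0,T]$ and $\xi\in L^1(0,T)$ are continuous functions of $Z$. The $L^2$ norms of $u$ and $y$ and the pathwise cost are lower semicontinuous. So a limit law has square integrable $u,y$ and cost at most $J^*$.

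By \eqref{rep}, $\E[\phi\int_t^{t'}(y-\xi)]=0$ for $t<t'$ and every bounded continuous function $\phi$ of $(\int_0^{\cdot\wedge t}u,\int_0^{\cdot\wedge t}y,\tau\wedge t)$. The $L^2$ bounds let this identity pass to the limit. Give the limit the usual augmentation of the filtration generated by these stopped variables. Then $\tau$ is a stopping time, $u$ and $y$ have predictable versions, and $y-\xi$ is orthogonal to all bounded predictable processes. Thus \eqref{rep} holds almost everywhere, and the limit is optimal.

\emph{Step 2: penalization.} By \eqref{ito}, every certificate satisfies $\inf_yU_0(1,y)\le J^*$. For the converse, drop the terminal condition in \eqref{bc} and charge
\[
G_t=r(t)x^2+n(y-\kappa(t)x)^2
\]
at the exit. A \emph{tree} is a solution of \eqref{dyn} that exits by time $T$ and is built from finitely many moves of three kinds: follow a deterministic control for a fixed time; replace $y$ by a two-valued random variable with mean $y$; exit. Let $V_t(P)$ be the infimum of the penalized costs of trees that start from $P=(x,y)$ at time $t$. Then $0\le V_t\le G_t$, $V_t(kP)=k^2V_t(P)$, and $V_t$ is convex in $y$. Along a deterministic path from $(t,P)$ to $(t',P')$,
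\begin{equation}\label{dpp}
V_t(P)\le\int_t^{t'}f+V_{t'}(P').
\end{equation}

Put $\gamma_n=\inf_yV_0(1,y)\le r(0)$. Consider a tree with $x(0)=1$ and penalized cost at most $r(0)+1$. Its mismatch $e=y(\tau)-\kappa(\tau)x(\tau)$ satisfies $\E e^2\le C/n$. Let $(\widehat x,\widehat y)$ be its difference from the solution of \eqref{dyn}--\eqref{bc} with the same filtration, $\tau$ and $u$. The product rule gives
\[
\E\Big[\kappa(\tau)\widehat x^2(\tau)+\int_0^\tau(p\widehat x^2+l\widehat y^2)dt\Big]=-\E[e\,\widehat x(\tau)].
\]
The left side is therefore at most $C/n$, and so $\gamma_n\ge J^*-Cn^{-1/2}$.

\emph{Step 3: construction of a certificate.} Fix $n$ and a time grid of mesh $h$. Start from $U_0=\gamma_nx^2\le V_0$ and solve $\dot U+\HH[U]=0$ \emph{forward} between grid points. The feedback $u=-\frac s2U_x$, with $M=0$, generates linear bijections of $\mathbb R^2$ along which $U+\int f$ is constant. By \eqref{dpp}, the inequality $U\le V$ persists as long as $U$ exists.

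If $U_{yy}<0$ at a grid point $t$, then $U_t(1,\cdot)$ is concave and lies below the convex function $V_t(1,\cdot)$. Choose an affine function $w-2\zeta y$ between them, and restart from the form $wx^2-2\zeta xy$. This is a nonnegative jump that preserves $U\le V$.

We have $U\le G$. Along paths with $u=0$ and $M=0$, the quantity $U+\int f$ is nondecreasing, so $U\ge-C(x^2+y^2)$. Hence $U$ exists on $[0,T]$, and $\dot U$ is bounded uniformly in $h$. Thus $U_{yy}\ge-C_nh$, and $U$ has all the other properties of a certificate.

Finally, $U^\circ=\eps e^{Ct}(x^2+y^2)$ is a certificate if $C$ is large and $\eps$ is then small. For $\eta\in(0,1)$ and $h$ small enough, $(1-\eta)U+\eta U^\circ$ is a certificate, and its initial value is at least $(1-\eta)\gamma_nx^2$. Let $\eta\to0$ and $n\to\infty$.
\end{proof}

\subsection{Stackelberg solution with constant coefficients}
From now on $(S)$ holds, so $l=1$ and $\alpha<0$. Let $\mathcal S$ be the set of locally Lipschitz functions $U\ge0$ on $\mathbb R^2$ that are convex in $y$ and satisfy
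\[
U(kP)=k^2U(P)\quad(k\in\mathbb R),\qquad U(1,\kappa)\le r,\qquad \HH[U]\ge0\ \text{ a.e.}
\]

\begin{lemma}\label{lem:perron}
\begin{enumerate}[(a)]
\item If $U\in\mathcal S$, then $U(x,y)(t\wedge\tau)+\int_0^{t\wedge\tau}f$ is a submartingale along every solution of \eqref{dyn} that is square integrable on bounded intervals. Every plan satisfies $J\ge\E\,U(1,y(0))$.
\item $\mathcal S$ has a greatest element $V$, and $\eps|P|^2\le V(P)\le C|P|^2$ for some $\eps,C>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A mollification $U^\delta$ at scale $\delta$ is convex in $y$. By Jensen's inequality, $\HH[U^\delta]\ge-C\delta(1+|P|)$. In It\^o's formula for $U^\delta$, the second-order and jump terms are nonnegative, because $x$ is continuous and of finite variation. Letting $\delta\to0$ gives the first claim. For the second, let $t\to\infty$ along a sequence on which $\E[(x^2+y^2)(t)\I_{t<\tau}]\to0$.

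(b) Since $p_0>0$ and $\alpha<0$, we have $\eps(x^2+y^2)\in\mathcal S$ for small $\eps$. From any point $P$ there is a deterministic path $y=(k_1+k_2t)e^{-t}$, $x=-(\dot y+\alpha y)/p$ with $\int_0^\infty f\le C|P|^2$. By (a), every $U\in\mathcal S$ satisfies $U\le C|P|^2$. On a ball, convexity then bounds $U_y$ uniformly, and $\HH[U]\ge0$ bounds $U_x$. The set $\mathcal S$ is closed under finite maxima. Its supremum is therefore the locally uniform limit of an increasing sequence in $\mathcal S$. The gradients converge weakly, and $\HH\ge0$ is preserved by concavity.
\end{proof}

Define
\[
W(\zeta)=\min_\theta\,[V(1,\theta)+2\zeta\theta],\qquad L(\zeta)=r+2\kappa\zeta,
\]
and let $\Theta(\zeta)$ be the compact interval of minimizers. The function $W$ is concave with superdifferential $2\Theta$. It satisfies $-C\zeta^2\le W\le L$ and $0<W(0)\le J^*$. If $W(\zeta)=L(\zeta)$, then $\kappa\in\Theta(\zeta)$. Put
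\[
A(\zeta)=m+2\zeta-s\zeta^2,\qquad \chi(\zeta)=1-s\zeta,\qquad \mu=1+sm=\chi^2+sA,
\]
\[
F(\zeta,w,\theta)=\HH[wx^2-2\zeta xy](1,\theta)=A\theta^2-2\chi w\theta+p_0+2p\zeta+2\alpha w-sw^2 .
\]
The function $F$ is concave in $(\zeta,w)$. Its discriminant in $\theta$ is
\[
\Delta(\zeta,w)=\tfrac14F_\theta^2-AF=\mu w^2-A\,(p_0+2p\zeta+2\alpha w).
\]

\begin{lemma}\label{lem:hj}
We have $F(\zeta,W(\zeta),\cdot)\ge0$ on $\Theta(\zeta)$. If $W(\zeta)<L(\zeta)$, equality holds at both endpoints of $\Theta(\zeta)$.
\end{lemma}

\begin{proof}
The inequality $\HH[V]\ge0$ says that $F(\zeta,V(1,\theta)+2\zeta\theta,\theta)\ge0$ for a.e.\ $\theta$, with $-2\zeta=V_y(1,\theta)$. It extends to all one-sided derivatives by taking limits, and to all subgradients by concavity. This is the first claim.

Suppose that $W(\zeta)<L(\zeta)$, $\Theta(\zeta)=\{\theta\}$ and $F(\zeta,W(\zeta),\theta)>0$. For small $\eps>0$, the form $U=(W(\zeta)+\eps)x^2-2\zeta xy$ exceeds $V$ only where $y/x$ is close to $\theta$, and there $\HH[U]>0$. Also $U(1,\kappa)\le r$. Hence $\max(V,U)\in\mathcal S$, which contradicts maximality. So equality holds where $W<L$ and $W$ is differentiable. One-sided limits give the general case.
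\end{proof}

The optimal path will solve the linear Hamiltonian system
\begin{equation}\label{ham}
\dot x=\alpha x-s\pi-y,\quad \dot z=\alpha z-\pi+my,\quad \dot\pi=-\alpha\pi-p_0x-pz,\quad \dot y=-\alpha y-px,
\end{equation}
with control $u=-s\pi$. The quantity
$H=p_0x^2+2pxz+2\alpha(x\pi+zy)-s\pi^2-2\pi y+my^2$
is conserved, and
\begin{equation}\label{cost}
\frac d{dt}(x\pi-zy)=-f .
\end{equation}
Where $x\neq0$, set $\zeta=z/x$, $\theta=y/x$, $w=(x\pi+zy)/x^2$ and $g=\dot x/x$. Then $H=x^2F(\zeta,w,\theta)$. On the level $H=0$, direct computation gives
\begin{equation}\label{proj}
\begin{gathered}
\dot\zeta=\tfrac12F_\theta=A\theta-\chi w,\qquad \dot w=2\theta\dot\zeta,\qquad g=\tfrac12F_w=\alpha-sw-\chi\theta,\\
\dot\theta=-\tfrac12(F_\zeta+2\theta F_w)=-p-(\alpha+g)\theta,\qquad \dot\zeta^2=\Delta(\zeta,w).
\end{gathered}
\end{equation}
Call a time \emph{regular} if
\[
x\ne0,\qquad w=W(\zeta)<L(\zeta),\qquad \Theta(\zeta)=\{\theta\},\qquad \dot\zeta\ne0 .
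\]
At such a time, $V(x,y)=x\pi-zy$, and $-2z$ is a subgradient of $V(x,\cdot)$ at $y$.

\begin{lemma}\label{lem:path}
Suppose that $W(0)<r$. Then $\Theta(0)$ is a single point. The solution of \eqref{ham} with $(x,z,\pi)(0)=(1,0,W(0))$ and $y(0)\in\Theta(0)$ has $H=0$. Either $(\zeta,w,\theta)$ is constant, in which case we put $t_0=\infty$, or there is $t_0\in(0,\infty]$ with the following properties.
\begin{enumerate}[(a)]
\item Every $t<t_0$ is regular or is a zero of $x$. In the first case $W$ is smooth near $\zeta(t)$. In the second case $zy<0$, $\dot x\ne0$, and $V$ is smooth near $(x,y)(t)$.
\item If $t_0<\infty$, then $x(t_0)\ne0$, and the values $(\zeta^*,w^*,\theta^*)$ at $t_0$ satisfy $w^*=W(\zeta^*)=L(\zeta^*)$.
\item If moreover $\theta^*\ne\kappa$, then $\dot\zeta$ has the sign of $\theta^*-\kappa$ at all regular times before $t_0$, and
\begin{equation}\label{lambda}
\dot\zeta(t_0)=0,\qquad A(\zeta^*)>0,\qquad \lambda:=\frac{\dot\theta(t_0)}{\kappa-\theta^*}>0 .
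\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: regular times form an open set.} At a regular time, $\theta$ is a simple zero of $F$. The nearby zeros are given by a smooth function $\vartheta(\zeta,w)$. By Lemma \ref{lem:hj} and the upper semicontinuity of $\Theta$, we have $W'=2\vartheta(\zeta,W)$ nearby. By \eqref{proj}, $w$ solves the same equation as a function of $\zeta$. So $W$ is smooth there, and nearby times are regular.

\emph{Step 2: turning points.} Suppose that $w=W(\zeta)<L(\zeta)$, $F=F_\theta=0$ and $A(\zeta)\ne0$. We claim that $(\zeta,w,\theta)$ is a rest point of \eqref{proj}. Since $\theta$ is the only zero of $F(\zeta,w,\cdot)$, Lemma \ref{lem:hj} gives $W'(\zeta)=2\theta$. The same lemma gives $\Delta\ge0$ on the nearby part of the graph of $W$. As $\Delta(\zeta,w)=0$,
\[
0=\Delta_\zeta+2\theta\Delta_w=-A(F_\zeta+2\theta F_w)=2A\dot\theta .
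\]

\emph{Step 3: the start.} The polynomial $F(0,W(0),\cdot)$ is convex and nonconstant. It vanishes at the endpoints of $\Theta(0)$ and is nonnegative between them. So $\Theta(0)$ is a point and $H=0$. If $\dot\zeta(0)=m\theta-W(0)$ vanishes, then $A(0)=m>0$, and we are at a rest point by Step 2. Otherwise $0$ is regular. Let $t_0>0$ be maximal such that each time in $[0,t_0)$ is regular or is a zero of $x$. These zeros are isolated, since $x$ is analytic.

\emph{Step 4: zeros of $x$.} Let $x(t_1)=0$ with $t_1\le t_0$, and write $P_t=(x,y)(t)$. By continuity, $V=x\pi-zy$ and $|z|\le C|P_t|$ at $t_1$. If $y(t_1)=0$, then $z(t_1)=0$, and $H=0$ gives $\pi(t_1)=0$. This is impossible for a nonzero solution. Hence at $t_1$
\[
zy=-V<0,\qquad \dot x^2=y^2+s(2\alpha zy+my^2)>0 .
\]
For small $\delta$, the lines through the origin and $P_t$, $|t-t_1|\le\delta$, are distinct. They fill a thin double cone around the $y$-axis that does not contain $(1,\kappa)$. On this cone define smooth functions, homogeneous in the same sense as $V$, by
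\[
\Phi(P_t)=(x\pi-zy)(t),\qquad \psi(P_t)=t-t_1+\delta/2 .
\]
The vector $(2\pi,-2z)$ gives the correct derivative of $\Phi$ in the radial direction. By \eqref{cost} and $H=0$, it also does so along the path. It is therefore $\nabla\Phi(P_t)$, and $\HH[\Phi](P_t)=H=0$. On the axis $\Phi_{yy}=2\Phi/y^2>0$, so $\Phi_{yy}>0$ on the cone for small $\delta$.

We have $V(P_t)=\Phi(P_t)$ for $t\le t_1$. By Lemma \ref{lem:perron}(a), $V(P_t)\ge\Phi(P_t)$ for $t\ge t_1$. Suppose that the inequality is strict at $t_1+\delta$. For small $\eta>0$, the function $\Phi+\eta\psi$ is convex in $y$, lies below $V$ on the edges of the cone, and lies above $V$ on the axis. Moreover
\[
\HH[\Phi+\eta\psi](P_t)=\eta+O(\eta^2)>0 .
\]
Replacing $V$ by $\max(V,\Phi+\eta\psi)$ in the cone gives a larger element of $\mathcal S$, a contradiction. Since $\delta$ is any small number, $V=\Phi$ near the axis.

As $t\to t_1$, we have $x^2(w-L(\zeta))\to zy<0$ and $x^2\dot\zeta\to-z\dot x\ne0$. So the times just after $t_1$ are regular, and $t_1<t_0$. This proves (a). It also shows that $x\dot z-z\dot x$ does not vanish on $[0,t_0)$, so $\dot\zeta$ keeps one sign.

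\emph{Step 5: the endpoint.} Let $t_0<\infty$, and suppose that $\dot\zeta>0$ before $t_0$; the other sign is symmetric. By Step 4, $x(t_0)\neq0$. By concavity of $W$, the function $\theta$ is nonincreasing just before $t_0$, and $\theta^*=\max\Theta(\zeta^*)$. By uniqueness for \eqref{proj}, the endpoint is not a rest point.

If $\dot\zeta(t_0)>0$, then $F(\zeta^*,w^*,\cdot)$ is negative just to the left of $\theta^*$. Lemma \ref{lem:hj} gives $\Theta(\zeta^*)=\{\theta^*\}$. Since $t_0$ is not regular, $W(\zeta^*)=L(\zeta^*)$, and so $\theta^*=\kappa$.

If $\dot\zeta(t_0)=0$, then $A(\zeta^*)\ne0$. Otherwise $w^*=0$, and the path would have entered the line $\{\zeta=\zeta^*,\ w=0\}$, which is then invariant under \eqref{proj}. Step 2 now gives $W(\zeta^*)=L(\zeta^*)$, so $\kappa\in\Theta(\zeta^*)$ and $\kappa\le\theta^*$. If $\kappa<\theta^*$, Lemma \ref{lem:hj} at $\kappa$ reads $A(\zeta^*)(\kappa-\theta^*)^2\ge0$, whence $A(\zeta^*)>0$. Finally, $\dot\theta(t_0)$ is nonpositive and nonzero, so $\lambda>0$.
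\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
Assume $(S)$.
\begin{enumerate}[(i)]
\item There are $t_0\in[0,\infty]$, $\lambda\in(0,\infty]$ and a deterministic function $u^*$ such that the following plan is optimal:
\[
\tau=t_0+\mathbf e/\lambda,\qquad v_0(t)=b_0^{-1}x_0\Gamma_t\,u^*(t)\,\I_{t<\tau}.
\]
Here $\mathbf e$ is a unit exponential variable independent of $B$, and $\mathfrak F$ is the progressive enlargement of the Brownian filtration by $\tau$.
\item Suppose that no plan with $\tau\equiv0$ or $\tau\equiv\infty$ is optimal. Then $0<t_0<\infty$. In every optimal plan, $\tau$ is independent of $B$, has the law in (i), and $u=u^*$ a.e.\ before $\tau$. If $\lambda<\infty$, then
\[
\mathcal N_t=\I_{\tau\le t}-\lambda(t\wedge\tau-t_0)^+
\]
is a martingale in the filtration of that plan.
\end{enumerate}
\end{thm}

\begin{proof}
(i) It suffices to find a plan of cost $W(0)$. If $W(0)=r$, take $\tau=0$. Otherwise follow the path of Lemma \ref{lem:path} until $t_0$, with $u^*=-s\pi$. Write $P_t=(x^*(t),y^*(t))$ for this path. By \eqref{cost},
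\begin{equation}\label{calib}
\int_0^tf+V(P_t)=W(0)\qquad\text{for finite }t\le t_0 .
\end{equation}

If $t_0=\infty$, then $x^*,u^*\in L^2$, and $y^*$ is bounded. Hence $y^*$ is given by \eqref{rep} and lies in $L^2$, and never exiting is optimal. If $t_0<\infty$ and $\theta^*=\kappa$, then $V(P_{t_0})=r\,x^*(t_0)^2$, and exiting at $t_0$ is optimal. In these cases put $\lambda=\infty$.

In the remaining case take $\lambda$ from \eqref{lambda}, and let $g^*=g(t_0)$. For $t_0\le t<\tau$ set
\begin{equation}\label{slide}
x(t)=x^*(t_0)e^{g^*(t-t_0)},\qquad y=\theta^*x,\qquad u^*=-s(w^*-\zeta^*\theta^*)x,
\end{equation}
and let $y$ jump to $\kappa x$ at $\tau$. By \eqref{proj} and \eqref{lambda}, the equations \eqref{dyn} hold with
\begin{equation}\label{mart}
dM=(\kappa-\theta^*)\,x\,d\mathcal N .
\end{equation}
The process $\mathcal N$ has finite variation and the density of $\widetilde{\mathbb P}$ is continuous. So $\mathcal N$ is a martingale under $\mathbb P$ if and only if it is one under $\widetilde{\mathbb P}$, and $\tau$ has the same law under both.

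At $t_0$ we have $\dot\zeta=\dot w=0$, $V(1,\theta^*)=w^*-2\zeta^*\theta^*$ and $r=w^*-2\zeta^*\kappa$. Thus \eqref{cost} becomes
\[
f/x^2+\lambda r=(\lambda-2g^*)V(1,\theta^*).
\]
It follows that $\lambda>2g^*$, so the plan is square integrable. Its expected cost from $t_0$ on is $V(P_{t_0})$, and its total cost is $W(0)$.

(ii) The construction gives $0<t_0<\infty$. Take any optimal plan. Equality in Lemma \ref{lem:perron}(a) shows that $V(x,y)(t\wedge\tau)+\int_0^{t\wedge\tau}f$ is a martingale, that $y(0)=y^*(0)$, and that $V(x,y)=rx^2$ at the exit. For $t<t_0$, the plan cannot exit at the point $P_t$, since this would require $x^*(t)\neq0$ and $W(\zeta(t))=L(\zeta(t))$.

Let $I(t)$ be the statement that, almost surely, $\tau\ge t$ and $(x,y)=P$ on $[0,t)$. It holds for $t=0$ and passes to increasing limits. Suppose that $I(t_1)$ holds with $t_1\le t_0$. By the martingale properties and \eqref{calib},
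\begin{equation}\label{means}
x(t_1)=x^*(t_1),\qquad \E\,y(t_1)=y^*(t_1),\qquad \E\,V(x,y)(t_1)=V(P_{t_1}).
\end{equation}
Let $U_t$ be a $C^1$ family of quadratic forms, convex in $y$, with $\E(V-U_{t_1})(x,y)(t_1)=0$. For $\sigma=\tau\wedge(t_1+\delta)$, formula \eqref{ito} gives
\begin{equation}\label{star}
\E\Big[(V-U_\sigma)(x,y)(\sigma)+\int_{t_1}^\sigma\Big(\dot U+\HH[U]+\tfrac1s\big(u+\tfrac s2U_x\big)^2\Big)dt\Big]\le0 .
\end{equation}

\emph{Before $t_0$.} Let $t_1<t_0$, and put $d_t(x,y)=x^*(t)y-y^*(t)x$. For $t$ near $t_1$ there is a smooth family of quadratic forms $U^0_t$, convex in $y$, such that for some $\eps>0$
\begin{equation}\label{minor}
\nabla U^0_t(P_t)=(2\pi,-2z)(t),\qquad U^0_t+\eps d_t^2\le V .
\end{equation}
If $t_1$ is regular, take $U^0_t=w(t)x^2-2\zeta(t)xy$. Local smoothness of $W$ and the bound $W\ge-C\zeta^2$ give $W(\zeta+h)\ge w+2\theta h-Ch^2$ for all real $h$. Hence
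\[
V(1,\theta')\ge\sup_h\,[W(\zeta+h)-2(\zeta+h)\theta']\ge w-2\zeta\theta'+(\theta'-\theta)^2/C .
\]
If $x^*(t_1)=0$, take the form with matrix $\frac12\nabla^2V(P_t)$ and subtract a large multiple of $d_t^2$. Then \eqref{minor} holds by Taylor's formula and homogeneity, and $U^0_{yy}>0$ for $t$ near $t_1$.

In both cases $U^0_{t_1}+\eps d_{t_1}^2$ is strictly convex in $y$ and touches $V$ at $P_{t_1}$. By \eqref{means}, $(x,y)(t_1)=P_{t_1}$, and therefore $\tau>t_1$.

Now put $U_t=U^0_t+K(t-t_1)d_t^2$. Differentiating $\nabla U_t(P_t)=(2\pi,-2z)$ and using \eqref{ham}, we find that the quadratic form $\dot U+\HH[U]$ has zero gradient at $P_t$. So it equals $\gamma(t)d_t^2$, where $\gamma$ is continuous and $\gamma(t_1)-K$ does not depend on $K$. Choose $K>0$ with $\gamma(t_1)>0$. Then choose $\delta<\min(\eps/K,\,t_0-t_1)$ so small that \eqref{minor} holds, $\gamma>0$ and $x^*\ne0$ on $(t_1,t_1+\delta]$.

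All terms in \eqref{star} are nonnegative, so they vanish. Thus $(x,y)=k_tP_t$ on $[t_1,\sigma]$ for a scalar process $k$, and $u=k_tu^*$ a.e. Then $x=kx^*$ and $\dot x=k\dot x^*$, so $k$ is constant on $(t_1,\sigma]$. By right-continuity $k=1$. As the plan cannot exit at $P_\sigma$, we obtain $I(t_1+\delta)$. This proves $I(t_0)$.

\emph{After $t_0$, when $\lambda<\infty$.} Apply \eqref{star} with $t_1=t_0$, any $\delta$, and the constant form $U=w^*x^2-2\zeta^*xy\le V$. This is allowed by \eqref{means}, since $U$ is affine in $y$. We have $\HH[U]=A(\zeta^*)(y-\theta^*x)^2$. Hence \eqref{slide} and \eqref{mart} hold, and $\mathcal N$ is a martingale. So is $e^{\lambda(t-t_0)^+}\I_{\tau>t}$, which has finite variation and is orthogonal to every Brownian martingale. It follows that $\mathbb P(\tau>t\,|\,B)=e^{-\lambda(t-t_0)^+}$.

\emph{After $t_0$, when $\lambda=\infty$.} Let $V^\infty(P)$ be the value of the deterministic regulator problem for \eqref{dyn}, with $M=0$ and cost $\int_0^\infty f$. This problem is controllable and observable. So $V^\infty$ is a nonnegative quadratic form with $\HH[V^\infty]=0$, and its optimal paths are square integrable. Put
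\[
r_\infty=V^\infty(1,\kappa),\qquad E_1=\E\int_{t_0}^\tau f,\qquad E_2=x^*(t_0)^2-\E\,x^2(\tau).
\]
Optimality gives $E_1=rE_2$. Formula \eqref{ito}, with \eqref{means} and Jensen's inequality, gives $E_1\ge r_\infty E_2$. If $\mathbb P(\tau>t_0)>0$, then $E_1>0$, so $r_\infty\le r$. Following $P_t$ until $t_0$ and the regulator afterwards would then be an optimal plan with $\tau\equiv\infty$. Hence $\tau=t_0$.
\end{proof}

\begin{cor}\label{cor}
Assume $(S)$, and suppose that no plan with a deterministic exit time in $[0,\infty]$ is optimal. Then the infimum of $J$ over plans with the Brownian filtration equals $J^*$ and is not attained.
\end{cor}

\begin{proof}
By Theorem \ref{thm:main}(ii), an optimal $\tau$ is independent of $B$ and is not constant. So it is not a function of $B$.

To approach the value, let $h\in(0,1)$ and $t_j=t_0+jh$. Exit at the first $t_j$, $j\ge1$, for which the increment of $B_t-2c_1t$ over $[t_j-h^2,t_j]$ lies in a fixed set of $N(0,h^2)$-measure $1-e^{-\lambda h}$. Keep the deterministic path $x$ of the optimal plan, define $y$ by \eqref{rep}, and set $u=\dot x-\alpha x+y$.

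Since $\lambda>\max(0,2g^*)>\alpha+g^*$, we have $|y|\le C|x|$ after $t_0$. At times in $[t_0,\tau)$ outside the windows $[t_j-h^2,t_j]$, the remaining time to exit can be coupled, under $\widetilde{\mathbb P}$, within $h$ of an exponential time of rate $\lambda$. So $y/x\to\theta^*$ uniformly there as $h\to0$, and $y\to y^*$ uniformly on $[0,t_0]$. The windows have relative length $h$, and $\lambda>2g^*$. The costs therefore converge to $J^*$.
\end{proof}

\subsection{A criterion for surprise exit}
We now express the alternative in Theorem \ref{thm:main} in terms of the data. Put
\[
R(\zeta)=\frac{p_0+2p\zeta}{A(\zeta)},\qquad D(\zeta)=pA-\chi\,(p_0+2p\zeta)=sp\zeta^2+sp_0\zeta+mp-p_0 .
\]
Then $R'=2D/A^2$, and \eqref{ham} gives
\begin{equation}\label{wron}
\frac d{dt}(x^2\dot\zeta)=-x^2D(\zeta).
\end{equation}
Where $A>0$, the points with $F=F_\theta=0$ are those of the form
\begin{equation}\label{fold}
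w=A\nu,\quad \theta=\chi\nu,\quad \mu\nu^2-2\alpha\nu=R;\qquad\text{there}\quad g=\alpha-\mu\nu,\quad \dot\theta=-D/A .
\end{equation}
When $R(\zeta)>0$, let $\nu(\zeta)$ be the positive root.

Suppose that $p_0>mp$. If $\zeta\le0$ and $A(\zeta)\ge0$, then $\chi\ge1$ and $pA\le mp+2p\zeta<p_0+2p\zeta$, so $D(\zeta)<0$. If also $m>0$, let $\zeta_-$ be the negative zero of $A$. On $(\zeta_-,0]$, both $\nu$ and $\chi\nu$ decrease strictly from $+\infty$ to $\nu(0)$. Hence, under the condition
\begin{equation}\label{cond}
mp<p_0<m\big[(1+sm)\kappa^2-2\alpha\kappa\big],
\end{equation}
whose second inequality says that $\nu(0)<\kappa$, there is a unique $\zeta_\kappa\in(\zeta_-,0)$ with $\chi\nu=\kappa$. The function $\widehat r(\zeta)=A\nu-2\kappa\zeta$ has derivative $2(\chi\nu-\kappa)+A\nu'<0$ on $[\zeta_\kappa,0]$. Set
\[
r_-=\widehat r(0)<r_+=\widehat r(\zeta_\kappa).
\]

\begin{thm}\label{thm:crit}
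Assume $(S)$, and suppose that $p_0>mp$ or $\kappa^2-2\alpha\kappa\ge p$. Then no plan with a deterministic exit time in $[0,\infty]$ is optimal if and only if \eqref{cond} holds and $r_-<r<r_+$.

In this case let $\zeta^*\in(\zeta_\kappa,0)$ solve $\widehat r(\zeta^*)=r$, and let $w^*,\theta^*$ be given by \eqref{fold} with $\nu=\nu(\zeta^*)$. The optimal exit rate is
\[
\lambda=\frac{-D(\zeta^*)}{A(\zeta^*)(\kappa-\theta^*)} .
\]
The delay $t_0$ is the time that \eqref{proj}, run backward from $(\zeta^*,w^*,\theta^*)$, takes to reach $\zeta=0$. Along this path, frozen after $t_0$, the leader's control has the feedback representation
\[
v_0=-q_0^{-1}b_0\,(w-\zeta\theta)X\qquad(t<\tau).
\]
\end{thm}

\begin{proof}
\emph{Necessity.} If no deterministic time is optimal, we are in case (c) of Lemma \ref{lem:path}, and the endpoint has the form \eqref{fold}. We first show that
\begin{equation}\label{barrier}
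D(\zeta)\ne0\ \text{ at every regular time at which } A,\ \chi \text{ and } w\text{ are positive}.
\end{equation}
If $D(\zeta)=0$, then $R=p/\chi>0$, and $(\zeta,A\nu(\zeta),\chi\nu(\zeta))$ is a rest point with $g<0$. Lemma \ref{lem:perron}(a) and \eqref{cost}, applied to the corresponding decaying path, give $W(\zeta)\le A\nu(\zeta)$. But $\Delta(\zeta,w)\le0$ for $0<w\le A\nu(\zeta)$, which contradicts $\dot\zeta\ne0$.

Suppose that $\theta^*>\kappa$. Then $\chi w^*=A\theta^*>0$. If $\chi(\zeta^*)$ were negative, we would have $\zeta^*>0$ and $w^*=L(\zeta^*)>0$, a contradiction. So $\chi(\zeta^*)$ and $w^*$ are positive. Since $\chi^2<\mu$ and $\mu\ge1$, we have $\mu\nu\ge\theta^*$. Therefore
\[
0>\dot\theta(t_0)=-p-(2\alpha-\mu\nu)\theta^*>\kappa^2-2\alpha\kappa-p .
\]
Our hypothesis now forces $p_0>mp$. As $D(\zeta^*)>0$, it follows that $\zeta^*>0$ and that $D$ has a zero in $(0,\zeta^*)$. The path crosses this zero at a regular time. There $A$, $\chi$ and $W$ are positive by concavity, which contradicts \eqref{barrier}.

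Hence $\theta^*<\kappa$ and $\dot\zeta<0$. The function $x^*$ has no zero before $t_0$. Indeed, at a first zero $t_1$ we would have $z<0$ and so $y>0$. Afterwards $\zeta$ decreases from $+\infty$, and it cannot pass $\zeta^*$ before $t_0$ because $W(\zeta^*)=L(\zeta^*)$. So $x<0$ on $(t_1,\tau]$ in the optimal plan, and \eqref{rep} gives $y(t_1)<0$, a contradiction.

Thus $\zeta$ decreases from $0$ to $\zeta^*<0$, and $m>A(\zeta^*)>0$. From $\lambda>0$ we get $D(\zeta^*)<0$, whence $p_0+2p\zeta^*>0$. So $\Delta(\zeta,0)<0$ on $[\zeta^*,0]$, and $w$ stays positive. By \eqref{barrier}, $D(0)<0$, that is, $p_0>mp$. Finally, $\theta^*=\chi(\zeta^*)\nu(\zeta^*)<\kappa$ gives \eqref{cond} and $\zeta^*\in(\zeta_\kappa,0)$. Then $r=\widehat r(\zeta^*)\in(r_-,r_+)$.

\emph{Sufficiency.} Run \eqref{proj} backward from $(\zeta^*,w^*,\theta^*)$, for as long as $\zeta\le0$. Since $D<0$ on $[\zeta^*,0]$, formula \eqref{wron} gives $\dot\zeta<0$ at all earlier times. As above, $w>0$.

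We claim that $w<L(\zeta)$ before the endpoint. This holds near it, since $w^*=L(\zeta^*)$ and $\frac d{dt}(w-L(\zeta))=2(\theta-\kappa)\dot\zeta>0$. At a last earlier time with $w=L(\zeta)$, we would have $\theta\ge\kappa>\theta^*$. Then
\[
F(\zeta,L(\zeta),\theta^*)=2\dot\zeta(\theta^*-\theta)+A(\theta^*-\theta)^2>0 .
\]
But the left side is a concave function of $\zeta$ that vanishes at $\zeta^*$. Its derivative there is $-2\dot\theta+4(\kappa-\theta^*)g$, which is negative by \eqref{fold}. This proves the claim.

So $w$ is bounded. The equation $F=0$ then bounds $\theta$, because $A\ge A(\zeta^*)>0$. If $\zeta$ never reached $0$, the backward limit set would be a nonempty invariant set on which $\zeta$ is constant. This contradicts \eqref{wron}. Shift time so that $\zeta(0)=0$ and the endpoint is at $t_0\in(0,\infty)$, and freeze $(\zeta,w,\theta)$ after $t_0$.

For $U_t=w(t)x^2-2\zeta(t)xy$, formula \eqref{proj} gives $\dot U+\HH[U]=A(\zeta)(y-\theta x)^2$. By \eqref{ito}, every plan satisfies
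\[
J=w(0)+\E\Big[\int_0^\tau\Big(A(\zeta)(y-\theta x)^2+\tfrac1s\big(u+s(wx-\zeta y)\big)^2\Big)dt+\big(L(\zeta)-w\big)(\tau)\,x^2(\tau)\Big].
\]
All terms in the expectation are nonnegative. They vanish for the stated plan, which satisfies \eqref{dyn}--\eqref{bc} by \eqref{mart} and is square integrable because $g^*<0$. So this plan is optimal.

In any optimal plan these terms vanish. Hence $x$ is deterministic and positive, $y=\theta x$ before $\tau$, and $\tau\ge t_0$. So \eqref{mart} holds, and $\tau-t_0$ is exponential with rate $\lambda$. In particular $\tau$ is not deterministic.
\end{proof}

\begin{remark}
If the coefficients do not change at the exit, then $\kappa=\varphi$ and $\kappa^2-2\alpha\kappa=p$. So Theorem \ref{thm:crit} applies, and \eqref{cond} becomes
\[
mp<p_0<mp+sm^2\kappa^2 .
\]
If $m=0$, as in the LQ cost of \cite{GHW}, the theorem also applies, and \eqref{cond} fails. A fixed date in $[0,\infty]$ is then always optimal under $(S)$. A surprise can pay only if the followers' actions are themselves costly to the leader, as they are in Example \ref{ex:intro}.
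\end{remark}

\begin{example}
Take two followers and, in both stages, $a=0$, $c=1$, $b_i=q_i=1$ and $p_i=6$. Let $\rho=2$, $b_0=q_0=1$, $m=12$, $p_0=150$ and $r=15$. Then $\alpha=-\frac12$, $s=1$, $p=12$ and $\kappa=3$, so \eqref{cond} holds. At $\zeta=-1$ we find
\[
A=9,\qquad \nu=1,\qquad \chi\nu=2<\kappa,\qquad \widehat r=15,\qquad D=-144 .
\]
Hence $\zeta^*=-1$ and $\lambda=16$. The leader promises to stay until $t_0$ and then leaves without notice at rate $16$. Between $t_0$ and the exit, the controls are $v_0=-11X$ and $v_1=v_2=-X$. Every plan with a fixed exit date, and every plan based on the Brownian filtration, costs strictly more.
\end{example}

\section{Conclusions}
We have let the leader of a scalar LQ Stackelberg game choose her exit time and all public information about it. Under $(S)$, she never gains from more than a fixed delay followed by a constant exit rate. Under the further hypothesis of Theorem \ref{thm:crit}, algebraic inequalities decide when a finite rate is needed. Under $(F)$, an optimal plan exists, and quadratic forms suffice to determine its cost.

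We have not determined the form of the optimal exit time under $(F)$. Our proofs also use the homogeneity of the problem and the fact that the followers' costates enter through one scalar. They do not cover vector states, additive noise, or the mean-field terms of \cite{GHW}. We do not know whether advance notice of a random exit can be strictly useful in those models.

\end{document}
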